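# Gradient Descent Provably Learns Unsupervised Object Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for object-centric autoencoders assume that training has already succeeded. We remove this assumption for a keypoint autoencoder with a fixed convolutional backbone, a soft-argmax bottleneck and a linear decoder. Suppose $n$ distinct, well-separated objects are placed uniformly at random in a large $N\times N$ image. We prove that gradient flow on the reconstruction loss, from almost every initialisation, attaches exactly one keypoint to each object. It needs only $n$ keypoints, trained together and without regularisation, and a sufficiently wide random backbone is enough. The objects are found one at a time, at times of order $N^4$ whose limits we determine. The final position error is at most an absolute constant times the object size. The guarantee extends to stochastic gradient descent with polynomially many images. We also show that the placement of the objects matters: with Gaussian positions and six or more objects, a keypoint can remain near their centroid forever.

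## 1 Introduction

A keypoint autoencoder compresses an image into a few coordinates and is trained to reconstruct the image from them. In practice the coordinates often come to follow objects, although the loss never mentions objects [2, 3]. Longa and Henriques [1] explained part of this behaviour. They bounded the position error of such a network by its receptive field sizes, assuming that it reconstructs the objects correctly.

That assumption leaves open whether the method ever detects anything. At initialisation a soft-argmax keypoint is an average of several object positions, so it usually lies on empty background. The loss is non-convex, and several keypoints may be drawn to one object while another is ignored. Longa and Henriques list the dependence on optimisation as a limitation, and they exclude unsuccessful runs from their experiments. Other methods add losses that sharpen the heatmaps and push the keypoints apart [4].

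We prove that training succeeds for a simplified architecture that retains these difficulties (sec. 3). The starting point is an exact identity: for uniformly placed objects, the signal that reaches a soft-argmax keypoint is a convex function of the attention it gives to each object. This drives a keypoint onto a single object in finite rescaled time. Its reconstruction then cancels the attraction of that object before a second keypoint can arrive (sec. 4).

Our contributions are:

1. A proof that joint gradient training, from almost every initialisation, matches keypoints to objects one to one.
2. The exact asymptotic detection times, a position bound that holds on every image, and a version for stochastic gradient descent.
3. A proof that the guarantee fails for centre-biased positions.

## 2 Related Work

**Guarantees for Object Discovery.** Besides [1], identifiability has been proved for compositional decoders [5], additive decoders [6] and probabilistic slot attention [7]. These results allow richer decoders than ours, but they concern models that already fit the data. Blum and Ravichandran [8] learn occluded objects with combinatorial algorithms. We know of no earlier proof that gradient training of an object-centric autoencoder finds the objects.

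**Training Dynamics.** Panigrahy, Sachdeva and Zhang [9] view hidden units as charges attracted to their targets, and exclude local minima through the sign of a Laplacian. We borrow both ideas. Their full recovery result uses a specially constructed activation and trains one unit at a time. Races in which units become active one by one are known from small-initialisation analyses [10, 11, 12], and our proof has the same staged form. Here the small parameter is the fraction of the image that the objects cover. Specialisation of attention heads has been analysed for clustering with two linear heads started on a particular manifold [13], and for supervised regression [14]. Success with exactly as many components as targets is not automatic: randomly initialised EM can fail for Gaussian mixtures [15].

## 3 Method

We keep the structure of [1, 2]: a convolutional encoder, a soft-argmax, a rendering step and a convolutional decoder.

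**Images.** There are $n\ge2$ unknown objects $o_j:\mathbb R^2\to[0,\infty)^3$. Each is nonzero, Lipschitz and supported in $[-s,s]^2$. Write $O_j=\{o_j\ne0\}$, and call $M_j=\int o_j$ the *mass* of object $j$. An image is
$$x=\sum_{j=1}^n o_j(\cdot-u_j).$$
The positions $u_j$ are independent and uniform on $[-N/2,N/2]^2$, conditioned on $|u_i-u_j|_\infty>\rho$ for all $i\ne j$. We let $N$ grow with everything else fixed.

**From Images to Keypoints.** A fixed translation-equivariant backbone $\psi$ produces bounded features $\psi(x)(p)\in\mathbb R^m$. Its receptive field has radius $r_\psi$, and we take $\rho\ge2s+r_\psi$. Thus $\psi(x)(u_j+y)=f_j(y)$ for $y\in O_j$, where $f_j$ does not depend on the image.

There are $K$ trainable heads, each a $1\times1$ convolution. A head with weights $\theta\in\mathbb R^m$ outputs
$$z=\frac{\int_{\{x\neq0\}}p\,e^{\langle\theta,\psi(x)(p)\rangle}\,dp}{1+\int_{\{x\ne0\}}e^{\langle\theta,\psi(x)(p)\rangle}\,dp}.\tag{1}$$
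This is the soft-argmax of a heatmap that consists of a learned part on the non-blank pixels and a uniform floor of total weight one.

Put $\ell_0=0$, $\ell_j=\log\int_{O_j}e^{\langle\theta,f_j\rangle}$ and $P_j=e^{\ell_j}/\sum_{i=0}^ne^{\ell_i}$. Let $a_j$ be the mean of the density $e^{\langle\theta,f_j\rangle-\ell_j}$ on $O_j$. Then
$$z=\sum_{j=1}^nP_ju_j+a,\qquad a=\sum_{j=1}^nP_ja_j,\qquad |a|_\infty\le s.\tag{2}$$
The attention vector $P=(P_1,\dots,P_n)$ and the offset $a$ depend only on $\theta$. To follow object $j$, the vector $P$ must come within $O(1/N)$ of the basis vector $e_j$.

**From Keypoints to Images.** Tile $W=[-R,R]^2$ with square pixels of side $h$. Let $V$ be the space of $\mathbb R^3$-valued functions that are constant on each pixel and zero outside $W$. Head $k$ has a trainable *sprite* $d_k\in V$, and
$$\hat x=\sum_{k=1}^Kd_k(\cdot-z_k).$$
Equivalently, each keypoint is rendered as a square of side $h$, and one linear convolutional layer is applied. Additive sprite decoders appear, for example, in [17].

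**Training.** All $\theta_k$ and $d_k$ follow the gradient flow of
$$L=\tfrac12\,\mathbb E\|x-\hat x\|^2 .$$
Images and sprites carry the $L^2$ norm, and the weights $\theta_k$ carry the Euclidean norm.

## 4 Theoretical Results

We state the main theorem and then derive corollaries on the backbone, the final error and finite samples. Training time $t$ is measured on the scale
$$\tau=4R^2t/N^4.$$

**Theorem 4.1 (Training Finds the Objects).** *There are absolute constants $C_0,c_0>0$ with the following property. Assume that*

1. *some vectors $v_1,\dots,v_n$ satisfy $|\langle v_i,f_j(y)\rangle-\mathbf 1_{i=j}|\le\frac1{2n}$ for all $i,j$ and $y\in O_j$;*
2. *$R\ge C_0s$;*
3. *$h\le s$, and $\int|o_j(y+p)-o_j(y)|\,dy\le c_0|M_j|$ for all $j$ and $|p|_\infty\le h$.*

*Let $\nu=\min(K,n)$. For Lebesgue-almost every $(\theta_1(0),\dots,\theta_K(0))$ there are times $0<\tau_1<\dots<\tau_\nu<\infty$, distinct heads $k_1,\dots,k_\nu$ and distinct objects $j_1,\dots,j_\nu$ such that the following holds. Fix any initial sprites, any $\varepsilon>0$ and any finite $T$. Then for all sufficiently large $N$:*

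*(a) For $\tau_i+\varepsilon\le\tau\le T$, every image satisfies*
$$|z_{k_i}-u_{j_i}|_\infty\le C_0s .$$
*If $K\le n$, this also holds with $T=\infty$.*

*(b) For $\varepsilon\le\tau\le\tau_i-\varepsilon$, the sprite of head $k_i$ has norm $O(N^{-2})$, and its keypoint is within $\sqrt N$ of some object with probability only $O(1/N)$. Heads outside $\{k_1,\dots,k_\nu\}$ satisfy this for $\varepsilon\le\tau\le T$.*

The proof is in appendix A. Assumption 1 says that a linear probe could tell the objects apart. The probes $v_i$ are not available to training. Assumptions 2 and 3 say that the sprites are large enough and fine enough.

With $K\ge n$, every object is therefore detected by time $(\tau_n+o(1))N^4/(4R^2)$. Surplus heads have vanishing sprites, so the network also reveals the number of objects.

To see the mechanism, ignore the separation constraint and fix every position except $u_j$. By (2), $z-u_j$ is then uniform on a square of side $N(1-P_j)$. The remaining weights sum to less than $1-P_j$, so this square contains the origin. Hence the density of $z-u_j$ at the origin is exactly $N^{-2}(1-P_j)^{-2}$, wherever the other objects are.

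If $S$ is the set of objects not yet reconstructed, the average residual around the keypoint is therefore $N^{-2}G_S$, and the head ascends the potential $\Phi_S$, where
$$G_S=\sum_{j\in S}\frac{M_j}{(1-P_j)^2},\qquad \Phi_S=\tfrac12|G_S|^2.\tag{3}$$
This potential is convex in $P$ and infinite at $e_j$ for $j\in S$.

The times and the matching in the theorem come from the following **limiting process**. Initially $S=\{1,\dots,n\}$ and all heads are *free*. Each free head follows $d\theta/d\tau=\nabla\Phi_S(\theta)$. When one of them reaches $P=e_j$, that head stops being free and $j$ is deleted from $S$.

**Corollary 4.2 (Random Backbone).** *Suppose no object is a translate of another. Let $\psi$ be one ReLU convolutional layer with $m$ channels and $r_\psi=2s$. Draw its filter–bias pairs independently from a distribution of full support on $L^2([-2s,2s]^2;\mathbb R^3)\times\mathbb R$. Almost surely, assumption 1 holds for all sufficiently large $m$.*

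No pretraining is needed, and distinctness of the objects is already assumed in [1].

**Corollary 4.3 (Position Error and Loss).** *In theorem 4.1 let $K\ge n$. Suppose each autocorrelation $p\mapsto\int\langle o_j(y),o_j(y+p)\rangle\,dy$ is non-increasing along rays from the origin. For every $\varepsilon>0$, if $h$ is small enough and then $N$ is large enough, for $\tau_n+\varepsilon\le\tau\le T$ we have*
$$L\le\varepsilon,\qquad |z_{k_i}-u_{j_i}-a(\theta_{k_i})|_\infty\le\varepsilon\quad\text{on every image}.$$

Training then reaches a nearly global minimum. It recovers each position up to an image-independent offset of at most half the object size. The hypothesis holds for single-colour objects with log-concave intensity, because their autocorrelations are even and log-concave [18]. Box-blurred squares and discs are examples.

**Corollary 4.4 (Stochastic Gradient Descent).** *Run stochastic gradient descent with step size $N^{-9}$ and $N^{13}$ fresh images per step. For finite $T$, the conclusions of theorem 4.1 and corollary 4.3 hold up to time $T$ with probability tending to one. The number of steps is $O(N^{13})$.*

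We have not optimised these exponents. The corollaries are proved in appendix B. Our last result, proved in appendix C, shows that uniform placement cannot be replaced by an arbitrary distribution.

**Theorem 4.5 (Collapse under Centre Bias).** *Draw the positions from $\mathcal N(0,N^2I)$, again conditioned on separation. Keep assumptions 1–3, let $n\ge6$ objects have equal masses, and take $K=1$ and $d(0)=0$. For every $\varepsilon>0$ there is a nonempty open set of initial weights, each of which satisfies, for all sufficiently large $N$,*
$$\big|P(\theta(t))-(\tfrac1n,\dots,\tfrac1n)\big|<\varepsilon\qquad\text{for all }t\ge0.$$

## 5 Discussion

Within this model, the results have four consequences for the design of detectors.

1. A loss that separates keypoints is unnecessary. A reconstructed object stops attracting the other heads.
2. A long plateau need not mean failure. Successful runs spend time proportional to $N^4/R^2$ with almost empty sprites.
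3. A larger decoder shortens the plateau, and the bound $C_0s$ does not grow with it. The bound in [1] does grow with the receptive fields. The difference comes from confining the learned heatmap to non-blank pixels.
4. The distribution of positions can decide whether training succeeds, even when every object visits every location.

The results also have limits. Compared with [1], the backbone is fixed, the decoder is linear, the rendering kernel is a pixel rather than a Gaussian, and (1) uses a known blank background. Objects have fixed appearance and do not overlap. Such images could be segmented without learning, so the content of the theorem is that gradient descent solves the problem. We do not bound how large $N$ and $m$ must be in terms of the objects, and we report no experiments.

## 6 Conclusion

We have shown that, for a soft-argmax autoencoder, successful object detection can be proved from the training dynamics rather than assumed. Uniform placement gives each keypoint a convex potential, and each reconstructed object cancels its own term of that potential. Together these facts give a one-to-one matching from almost every initialisation. Trainable backbones and occlusion remain open.

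## Appendix A. Proof of Theorem 4.1

Throughout, $N$ is large. Constants $c,C>0$ are independent of $N$ and of the current parameters. They may depend on the objects and the architecture unless called absolute. The symbol $\nabla$ denotes the derivative in the weights $\theta$ of the head under discussion, and $\nabla_y$ denotes a spatial gradient. We write $\mathbb E^\circ,\mathbb P^\circ$ for independent positions without the separation constraint, with keypoints still defined by (2).

### A.1 The encoder and the equations of motion

**Lemma A.1.** *The functions $\log P_0,\dots,\log P_n$ and $a$ have bounded first and second derivatives. For each $j$ there is a bounded smooth vector field $w$ with $\partial_w\ell_i=\mathbf 1_{i=j}$. It satisfies $|\partial_wa|_\infty\le s$ wherever $P_j\ge3/4$.*

*Proof.* Derivatives of $\ell_i$ and $a_i$ are cumulants of bounded variables, which gives the first claim.

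The matrix $A_{ip}=\partial_{v_p}\ell_i$ is entrywise within $1/(2n)$ of the identity. So $\gamma=A^{-1}e_j$ has $|\gamma|_1\le2$, and we take $w=\sum_p\gamma_pv_p$. On $O_i$, the function $\langle w,f_i\rangle$ is within $1/2$ of a constant. Hence each coordinate of $\partial_wa_i=\operatorname{Cov}(y,\langle w,f_i(y)\rangle)$ is at most $s/2$ in absolute value. Finally, $\sum_i|\partial_wP_i|\le2(1-P_j)\le1/2$. ∎

Thus $|\nabla\Psi|\ge c|\nabla_\ell\Psi|$ for any function $\Psi$ of $\ell$. Flowing along these vector fields shows that $P$ is a submersion onto the open simplex $\{P_j>0,\ \sum_{j\ge1}P_j<1\}$. With $u_0=0$, we also have for every $j$
$$\nabla z=\sum_{i=0}^n(u_i-u_j)\otimes\nabla P_i+\nabla a,\qquad|\nabla P_i|\le CP_i.\tag{4}$$

For $\varphi\in V$ and an object or sprite $\chi$, put
$$F_{\varphi,\chi}(p)=\int\langle\varphi(y),\chi(y+p)\rangle\,dy.$$
This function is supported in $[-2R,2R]^2$ and has integral $\langle\int\varphi,\int\chi\rangle$. Its supremum and Lipschitz constant are at most $C\|\varphi\|\|\chi\|$. Define $b_k\in V$ by
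$$\langle\varphi,b_k\rangle=\sum_j\mathbb EF_{\varphi,o_j}(z_k-u_j)-\sum_{l\ne k}\mathbb EF_{\varphi,d_l}(z_k-z_l).\tag{5}$$
The terms of $L$ that involve head $k$ are $\frac12\|d_k\|^2-\langle d_k,b_k\rangle$.

Call the heads *$\kappa$-separated* if their attention vectors are pairwise at $\ell^1$ distance at least $\kappa$. Where this holds and the sprites are bounded, $L$ has a locally $O(N^2)$-Lipschitz gradient. Indeed, $F_{\varphi,o_j}$ has a Lipschitz gradient, and $F_{\varphi,d_l}$ is bilinear on each cell of a finite grid. A parameter change of size $\eta$ moves $z_k-z_l$ by $O(N\eta)$, and so across a grid line with probability $O(\eta)$.

We prove the theorem for all absolutely continuous paths satisfying
$$\dot\theta_k=(\nabla b_k)^*d_k+\xi_k,\qquad\dot d_k=b_k-d_k+\xi'_k,\qquad|\xi_k|,\|\xi_k'\|\le N^{-5}.\tag{6}$$
Gradient flow is the case of zero errors. All estimates are uniform in the errors.

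### A.2 Interactions

Let $z$ be a keypoint with attention $P$. Let $\zeta=\sum_iP_i'u_i+a'$ be another keypoint or an object position. Let $F=F_{\varphi,\chi}$ with $\|\varphi\|,\|\chi\|\le C$, and put
$$I=\mathbb EF(z-\zeta),\qquad I^\circ=\mathbb E^\circ F(z-\zeta),\qquad|I|_*=|I|+|\nabla I|.$$

**Lemma A.2.** *Fix $\kappa>0$. Constants may depend on $\kappa$.*

*(a) If $|P-P'|_1\ge\kappa$, then $|I|\le CN^{-2}$, and $|\nabla I|\le CN^{-2}(1+N(1-P_i))$ for every $i\ge1$.*

*(b) If $P_0\ge\kappa$ and $|P'-e_j|_1\le\kappa/2$, then $P_j'-P_j\ge\kappa/2$ and*
$$\Big|I-\frac{\int F}{N^2(P_j'-P_j)^2}\Big|_*\le CN^{-3}.$$

*(c) If $\zeta=u_j$, then $|I-I^\circ|_*\le CN^{-2}$. If $|P'-e_j|_1\le2C_0s/N$ and $P_i\ge3/4$ for some $i\notin\{0,j\}$, then $|I|_*\le CN^{-2}$.*

*Proof.* Put $\gamma=P-P'$, so that $z-\zeta=\sum_i\gamma_iu_i+a-a'$.

(a) Some $|\gamma_i|$ is at least $\kappa/n$, so $\mathbb P(|z-\zeta|_\infty\le2R)\le CN^{-2}$. Now use (4).

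For the other parts, let $\mathcal B_{pp'}=\{|u_p-u_{p'}|_\infty\le\rho\}$ and let $\mathcal B$ be the union over $p\neq p'$. Then $\mathbb P^\circ(\mathcal B)\le CN^{-2}$ and
$$I=\frac{I^\circ-\mathbb E^\circ[F(z-\zeta)\mathbf 1_{\mathcal B}]}{1-\mathbb P^\circ(\mathcal B)}.\tag{7}$$
Given $p,p'$, let $\mathcal C=\{p,p'\}$ if this pair contains $j$, and let $\mathcal C=\{j\}$ otherwise. Translating the objects of $\mathcal C$ together preserves $\mathcal B_{pp'}$.

(b) We have $-\gamma_j-\sum_{i\ne j}|\gamma_i|\ge P_0-|P'-e_j|_1\ge\kappa/2$. Under $\mathbb P^\circ$, given the other positions, $z-\zeta$ is thus uniform on a square of side $N|\gamma_j|$ that contains the support of $F$. This gives the exact identity
$$I^\circ=\frac{\int F}{(N\gamma_j)^2}.$$
Translating $\mathcal C$ moves $z-\zeta$ at rate $|\sum_{i\in\mathcal C}\gamma_i|\ge\kappa/2$. Hence $\mathbb P^\circ(\mathcal B_{pp'},\,|z-\zeta|_\infty\le2R)\le CN^{-4}$. Since $|\nabla z|\le CN$, (7) gives the claim.

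(c) In both cases $|\zeta-u_j|\le C$, so only the event $|z-u_j|\le C$ contributes. Put $\delta'=1-\sum_{p\in\mathcal C}P_p$. On $\mathcal B_{pp'}$, (4) gives $|\nabla z|\le C(1+N\delta')$. Translating $\mathcal C$ moves $z-u_j$ at rate $\delta'$, so
$$\mathbb P^\circ(\mathcal B_{pp'},\,|z-u_j|\le C)\le CN^{-2}(1+N\delta')^{-2}.$$
Therefore $|\mathbb E^\circ[F\mathbf 1_{\mathcal B}]|_*\le CN^{-2}$. The same argument without $\mathcal B_{pp'}$ gives $|I^\circ|_*\le C$. By (7), $|I-I^\circ|_*\le CN^{-2}$.

It remains to bound $I^\circ$ in the second case. We use the following fact.

> **(D)** For independent $U_p$ uniform on $[-\frac12,\frac12]$, the function $(y,\gamma)\mapsto\mathbb P(\sum_p\gamma_pU_p\le y)$ is locally Lipschitz with constant $C/|\gamma|_\infty$.

This holds because the sum has density at most $1/|\gamma|_\infty$ and is Lipschitz in $\gamma$.

Here $|\gamma_i|,|\gamma_j|\ge1/2$. Each coordinate of $\sum_p\gamma_pu_p/N$ has density
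$$y\mapsto|\gamma_j|^{-1}\,\mathbb P\Big(\Big|y-\sum_{p\ne j}\gamma_pU_p\Big|\le|\gamma_j|/2\Big).$$
By (D), the joint density $\pi_\gamma(y)$ is bounded and Lipschitz in $(y,\gamma)$. Since $I^\circ=N^{-2}\int F(y)\,\pi_\gamma((y-a+a')/N)\,dy$, we get $|I^\circ|_*\le CN^{-2}$. ∎

### A.3 The limiting process

The saddles of $\Phi_S$ lie at infinity in $\theta$, so the usual stable-manifold argument [16] does not apply directly. We use expansion of volume instead.

**Lemma A.3.** *For almost every initialisation, the limiting process completes $\nu$ stages in finite time. Each stage ends with exactly one free head reaching a vertex $e_j$ with $j\in S$. No two free heads ever have the same attention vector.*

*Proof.* **One head.** Fix $S\ne\emptyset$ and write $\Phi=\Phi_S$. Regard $\Phi$ as a function of $P$, and set $g_j=\partial\Phi/\partial P_j$, $g_0=0$ and $\bar g=\sum_iP_ig_i$. Then $g_j=2\langle G_S,M_j\rangle(1-P_j)^{-3}$ for $j\in S$, and $g_j=0$ otherwise. The masses have nonnegative entries, so the Hessian in $P$ dominates $\operatorname{diag}(6|M_j|^2\mathbf 1_{j\in S})$.

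We have $\partial\Phi/\partial\ell_j=P_j(g_j-\bar g)$ and $\sum_{i=0}^nP_i(g_i-\bar g)=0$. Lemma A.1 therefore gives
$$\sum_{i=0}^nP_i|g_i-\bar g|\le C|\nabla\Phi|,\qquad|\nabla P_j|\ge cP_j(1-P_j),\qquad|\Delta P_i|\le CP_i,$$
where $\Delta$ is the Laplacian in $\theta$. Since $\sum_{i=0}^n\Delta P_i=0$,
$$\begin{aligned}\Delta\Phi&=\sum_{i,j\ge1}\frac{\partial^2\Phi}{\partial P_i\partial P_j}\langle\nabla P_i,\nabla P_j\rangle+\sum_{i=0}^n(g_i-\bar g)\Delta P_i\\&\ge c\sum_{j\in S}P_j^2(1-P_j)^2-C|\nabla\Phi|.\end{aligned}\tag{8}$$

Let $E_B$ be the set of starting points with $|\theta|\le B$ whose whole forward trajectory has $\Phi\le B$. On $\{\Phi\le B\}$ we have $1-P_j\ge c$ for $j\in S$. So $\nabla\Phi$ is bounded there, and these trajectories exist forever. Along them
$$\Phi\ge\min_{|\theta|\le B}\Phi>\tfrac12\Big|\sum_{j\in S}M_j\Big|^2,$$
which forces $\max_{j\in S}P_j\ge c$. Also $\int_0^\tau|\nabla\Phi|\le\sqrt{B\tau}$, because $\int_0^\tau|\nabla\Phi|^2\le B$.

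By (8) and Liouville's formula, the image of $E_B$ at time $\tau$ has volume at least $e^{c\tau-C\sqrt\tau}\operatorname{vol}(E_B)$. This image lies in a ball of radius $B+\sqrt{B\tau}$. Hence $\operatorname{vol}(E_B)=0$.

Thus $\Phi\to\infty$ on almost every trajectory, and by continuity $P\to e_j$ for a single $j\in S$. When $\delta=1-P_j$ is small, $g_j\ge c\delta^{-5}$ and $g_i\le C\delta^{-2}$ for $i\neq j$. So
$$\partial\Phi/\partial\ell_j=P_j\sum_{0\le i\le n,\ i\ne j}P_i(g_j-g_i)\ge c\delta^{-4}\ge c\Phi .$$
It follows that $d\Phi/d\tau\ge c\Phi^2$, and the lifetime $\tau^*(\theta)$ is finite.

**Ties and collisions.** The backward flow decreases $\Phi$, so it exists forever. The time-$\sigma$ flow is therefore a diffeomorphism from $\{\tau^*>\sigma\}$ onto $\mathbb R^m$. If a level set of $\tau^*$ had positive measure, its backward images would be uncountably many disjoint sets of positive measure, which is impossible. By Fubini's theorem, ties between heads form a null set.

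The set $\{P(\theta)=P(\theta')\}$ is a submanifold of $\mathbb R^{2m}$ of codimension $n\ge2$. The set it sweeps out under the backward flow is a smooth image of a manifold of dimension less than $2m$. So collisions also form a null set.

**Later stages.** Fix the winner of the first stage and its starting point. At the end of that stage, the weights of the other heads are a diffeomorphic image of their initial weights. A null set of bad configurations for the remaining stages thus pulls back to a null set. Induction and Fubini's theorem finish the proof. When $S=\emptyset$, the free heads do not move. ∎

### A.4 A head near one object

Suppose $P_j\ge3/4$, and write $o=o_j$ and $M=M_j$. Let $\Pi$ be the orthogonal projection onto $V$. Define
$$\lambda=N(1-P_j),\qquad\bar o(y)=\mathbb E^\circ o(y+z-u_j),\qquad\beta=\Pi\bar o,\qquad J=\tfrac12\|\beta\|^2 .$$
With $Q_i=P_i/(1-P_j)$, we have
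$$z-u_j=a-\lambda X,\qquad X=\frac1N\Big(u_j-\sum_{i\notin\{0,j\}}Q_iu_i\Big),\qquad|X|_\infty\le1.\tag{9}$$
So $\bar o$ is the object blurred at scale $\lambda$.

**Lemma A.4.** *For suitable absolute constants $C_0,c_0$, there is $J_*>0$, independent of $N$, such that:*

*(a) if $J\le2J_*$, then $|\nabla J|\ge cJ$;*

*(b) if $J\ge J_*$, then $\lambda\le(C_0-3)s$ and $\int\beta=M$;*

*(c) $c(1+\lambda)^{-2}\le\|\beta\|\le C(1+\lambda)^{-2}$ and $\|\nabla\beta\|\le C\|\beta\|$.*

*Proof.* Each coordinate of $X$ has density
$$q_1(y)=\mathbb P\Big(\sum_{i\notin\{0,j\}}Q_iU_i\le\tfrac12-|y|\Big).$$
This is even and unimodal, at most $1$, at least $1/2$ on $[-\frac12,\frac12]$, and zero outside $[-1,1]$. With $q_\lambda(y)=\lambda^{-2}q_1(y_1/\lambda)q_1(y_2/\lambda)$,
$$\bar o(y)=\int o(p)\,q_\lambda(y+a-p)\,dp .$$

**Large blur.** Put $r=\min(R,\lambda)$ and suppose $r\ge8s$. The constants in this step are absolute.

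Coordinatewise, $\bar o\le M/\lambda^2$ everywhere, and $\bar o\ge M/(4\lambda^2)$ for $|y|_\infty\le r/4$. Within $W$, the function $\bar o$ vanishes for $|y|_\infty>2r$. Assumption 3 gives $|\bar o-\beta|\le c_0|M|\lambda^{-2}$ on $W$. For $c_0\le1/8$, both $J$ and $\|\bar o\|_{L^2(W)}^2$ are therefore comparable to $|M|^2r^2\lambda^{-4}$.

Along the field $w$ of lemma A.1, the $Q_i$ are constant and $\partial_w\lambda=-P_j\lambda$. Moreover $-\lambda\partial_\lambda q_\lambda=2q_\lambda+y\cdot\nabla_yq_\lambda$. Hence
$$\partial_w\bar o=P_j(2\bar o+y\cdot\nabla_y\bar o)+E,$$
$$E(y)=\int o(p)\,\big(P_j(a-p)+\partial_wa\big)\cdot\nabla_yq_\lambda(y+a-p)\,dp .$$
By unimodality, $|\nabla_yq_\lambda|$ has integral at most $Cr\lambda^{-2}$ over any translate of $W$. Thus
$$\|E\|_{L^1(W)}\le Csr|M|\lambda^{-2},\qquad\|\partial_w\bar o\|_{L^1(W)}\le Cr^2|M|\lambda^{-2}.$$
Integration by parts gives
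$$\int_W\langle\bar o,\,2\bar o+y\cdot\nabla_y\bar o\rangle=\|\bar o\|^2_{L^2(W)}+\frac R2\int_{\partial W}|\bar o|^2 .$$
The boundary term is nonnegative, so
$$\partial_wJ=\int_W\langle\beta,\partial_w\bar o\rangle\ge\tfrac34\|\bar o\|^2_{L^2(W)}-C\Big(\frac sr+c_0\Big)\frac{|M|^2r^2}{\lambda^4}.$$
Choose $c_0$ small and $C_1\ge8$ large. Then $\partial_wJ\ge J$ whenever $r\ge C_1s$.

**Parts (a) and (b).** We will take $C_0\ge C_1+3$. If $\lambda\le R-2s$, then $\bar o$ is supported in $W$, and averaging over pixels gives $\int\beta=M$. If $\lambda\le C_1s$, then $\beta$ is also supported in $|y|_\infty\le(C_1+3)s$. By Cauchy–Schwarz, in that case
$$J\ge\frac{|M|^2}{8(C_1+3)^2s^2}=:3J_* .$$
So $J\le2J_*$ implies $r\ge C_1s$. As $w$ is bounded, (a) follows. For $\lambda\ge C_1s$ we have $J\le C|M|^2/\lambda^2$ with $C$ absolute. This gives (b) for a large enough absolute $C_0$.

**Part (c).** The bounds on $\|\beta\|$ follow from the estimates above and $\|\beta\|\le\|o\|$. For $\lambda\le16R$, the derivative bound follows from (4). For $\lambda>16R$, write
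$$\langle\varphi,\beta\rangle=\int F_{\varphi,o}(y)\,q_\lambda(a-y)\,dy.$$
Only values of $q_1$ on $[-\frac14,\frac14]$ occur. There $q_1=1$ if $\sum Q_i\le1/2$, while (D) applies with a uniform constant if $\sum Q_i\ge1/4$. So $q_1$ is uniformly Lipschitz in its argument and in $Q$. Since $\log\lambda$, $Q$ and $a$ have bounded gradients, $\|\nabla\beta\|\le C\lambda^{-2}$. ∎

Define
$$H=\langle d,\beta\rangle-\tfrac12\|d\|^2=J-\tfrac12\|d-\beta\|^2 .$$
Call the head *locked on $j$* if $P_j\ge3/4$ and $H\ge J_*$. By (9) and lemma A.4(b), a locked head satisfies $|z-u_j|_\infty\le C_0s$ on every image.

**Lemma A.5 (Capture).** *Suppose a head obeys (6) on a time interval during which*
$$P_j\ge\tfrac34,\qquad\|d\|\le C,\qquad\|b-\beta\|+\|\nabla b-\nabla\beta\|\le CN^{-2}.\tag{10}$$

*(a) Once locked, it stays locked. From $2\log N$ time units later, $\int d=M+O(N^{-2})$.*

*(b) Let $\delta$ be small enough, and let $N$ be large depending on $\delta$. Suppose that initially $\delta/2\le1-P_j\le2\delta$ and $\|d-b\|\le N^{-2}$. Then $1-P_j\le C'\delta$ throughout, and the head cannot remain unlocked for longer than $C'\delta^4N^4$. The constant $C'$ does not depend on $\delta$.*

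*Proof.* Put $\omega=d-\beta$, and fix a small $\eta>0$ with $\eta^2\le J_*$.

The full gradient of $H$ in $(\theta,d)$ is $(\nabla J+(\nabla\beta)^*\omega,\,-\omega)$. By (10), the head follows this gradient up to an error $O(N^{-2})$. On the band $\eta^2/2\le H\le J_*$, the gradient is bounded away from zero. Indeed, either $\|\omega\|$ exceeds a small constant, or $\eta^2/2\le J\le2J_*$ and lemma A.4(a) bounds the first component below. Thus
$$\dot H\ge c>0\qquad\text{whenever }\eta^2/2\le H\le J_*.\tag{11}$$
A locked head therefore stays locked. It then satisfies $\frac d{dt}\int d=M-\int d+O(N^{-2})$, which proves (a).

For (b), initially $\|\beta\|\ge c\delta^{-2}N^{-2}$ and $\|\omega\|\le CN^{-2}$. For small $\delta$ we thus start with strict inequalities in
$$\|\omega\|\le\eta\|\beta\|,\qquad N^{-2}\le\eta^2\|\beta\|,\qquad J\le\eta^2.\tag{12}$$
While (12) holds, lemma A.4 and (10) give $|\dot\theta-\nabla J|\le C\eta J$ and $cJ\le|\nabla J|\le CJ$. For small $\eta$ it follows that $\dot J\ge cJ^2$ and $|\dot\theta|\le CJ$.

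Next, $\dot\omega=-\omega-(\nabla\beta)\dot\theta+O(N^{-2})$, so
$$\frac d{dt}\|\omega\|\le-\|\omega\|+C\eta^2\|\beta\| .$$
This is negative when $\|\omega\|=\eta\|\beta\|$, and $\|\beta\|$ is increasing. Hence (12) persists until $J=\eta^2$. Since $\dot J\ge cJ^2$, that takes time at most $C/J_{\rm initial}\le C\delta^4N^4$.

At that moment $H\ge\eta^2/2$, and (11) locks the head in a further time $O(1)$. Throughout, $J\ge J_{\rm initial}$, so lemma A.4(c) gives $1-P_j\le C'\delta$. ∎

### A.5 Completion of the proof

Fix an initialisation covered by lemma A.3. Take $\tau_i,k_i,j_i$ from the limiting process, and set $\tau_0=0$.

While the heads are $\kappa$-separated for a fixed $\kappa$, lemma A.2(a) gives $\|b_k\|\le\|x\|+CN^{-2}\max_l\|d_l\|$. Here $\|x\|$ is the same for every image. So the sprite norms stay at most
$$B=\max\big(\|x\|+1,\ \max_k\|d_k(0)\|\big).$$
During such a period, every head with bounded $\lambda$ satisfies (10). To see this, apply lemma A.2(c) to its own object and lemma A.2(a) to all other terms of (5). In particular, lemma A.5(a) applies to locked heads.

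We prove the following statement by induction on $i$.

> There are times $t_i$ with $4R^2t_i/N^4\to\tau_i$ at which heads $k_1,\dots,k_i$ are locked on $j_1,\dots,j_i$, and their sprite masses are within $O(N^{-2})$ of the object masses. The other heads, called free, have sprites of norm $O(N^{-2})$. Their weights converge, as $N\to\infty$, to those of the limiting process at $\tau_i$.

**Start.** Take $t_0=2\log N$. Near the initial weights, lemma A.2(a) applies to every term of (5). It gives $\|b_k\|\le CN^{-2}$ and $\|\nabla b_k\|\le C/N$. By time $t_0$, the sprites have decayed to $O(N^{-2})$ and the weights have moved by $O(N^{-1}\log N)$.

Now assume the statement for some $i<\nu$. Let $S$ be the set of remaining objects, call $k_{i+1}$ the winner, and put $j=j_{i+1}$. The joint limiting trajectory of the other free heads on $[\tau_i,\tau_{i+1}]$ is compact. Choose a bounded neighbourhood $\mathcal U$ of it and $\kappa\le1/4$ such that, in $\mathcal U$, these heads are $\kappa$-separated and have $P_0\ge\kappa$.

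For small $\delta$, choose $\tau^-<\tau_{i+1}$ at which the limiting winner has $1-P_j=\delta$. Note that $\tau^-\to\tau_{i+1}$ as $\delta\to0$.

**Before $\tau^-$.** Constants in this step may depend on $\delta$. Suppose the free heads, including the winner, remain close to their limiting trajectories. Then their values of $P_0$ are bounded below, and all heads are uniformly separated. Locked heads stay locked and keep their mass estimates. By lemma A.2(a), free sprites stay $O(N^{-2})$.

Consider (5) for a free head, together with its first derivative.

- By lemma A.2(b), object $p$ contributes $N^{-2}M_p(1-P_p)^{-2}\mathbf 1_W+O(N^{-3})$.
- A head locked on $p$ has $P'_p=1-O(1/N)$ and sprite mass $M_p+O(N^{-2})$. By the same lemma, it cancels that contribution up to $O(N^{-3})$.
- Another free head contributes $O(N^{-3})$, by lemma A.2(a) and the size of its sprite.

Hence, in value and in first derivative,
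$$b=N^{-2}G_S\mathbf 1_W+O(N^{-3}).$$
In particular $\dot\theta=O(N^{-4})$. After time $2\log N$, equation (6) gives $d=N^{-2}G_S\mathbf 1_W+O(N^{-3})$, and then
$$\dot\theta=4R^2N^{-4}\,\nabla\Phi_S(\theta)+O(N^{-5}).$$
By Grönwall's inequality, the free heads stay within $o(1)$ of their limiting trajectories until $\tau^-$. This justifies the supposition.

**After $\tau^-$.** Constants in this step do not depend on $\delta$, provided $N$ is large depending on $\delta$. At $\tau^-$, the winner meets the initial conditions of lemma A.5(b), and the other free sprites have norm at most $CN^{-2}$.

Continue for as long as the other free heads remain in $\mathcal U$ and the winner has $|P-e_j|_1\le\kappa/2$. During this period all heads are $\kappa/2$-separated.

For each of the other free heads, lemma A.2(a) keeps the sprite $O(N^{-2})$. Now apply lemma A.2(b) to the objects, the locked heads and the winner, and lemma A.2(a) to the remaining free heads. This gives $\|\nabla b\|\le CN^{-2}$, so $|\dot\theta|\le CN^{-4}$.

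For the winner, apply lemma A.2(c) to the objects and the locked heads. The other free heads contribute $O(N^{-3})$, as before. So the winner satisfies (10).

By lemma A.5, the winner keeps $1-P_j\le C'\delta$ and locks within time $C'\delta^4N^4$. Meanwhile the other free heads move by at most $C\delta^4$. For small $\delta$, neither continuation condition fails.

Let $t_{i+1}$ be the winner's first locking time plus $2\log N$. This definition does not involve $\delta$. Letting $N\to\infty$ and then $\delta\to0$ proves the statement for $i+1$.

**End.** If $K\le n$, all heads are locked on different objects at $t_\nu$. They are then separated, so they stay locked forever. If $K>n$, the step "before $\tau^-$" applies with $S=\emptyset$ up to any finite $T$. The trajectory stays in the region where the vector field is bounded and locally Lipschitz, so the gradient flow exists throughout. This proves (a).

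In the time ranges of (b), the head has a sprite of norm $O(N^{-2})$ and weights in a compact set independent of $N$. Thus $1-P_j\ge c$ for every $j$, and $z-u_j$ has density $O(N^{-2})$. This proves (b). ∎

## Appendix B. Proofs of the Corollaries

**Corollary 4.2.** A window of radius $2s$ centred on a point of an object contains that whole object. The window sets $\mathcal W_j=\{o_j(y+\cdot):|y|_\infty\le s\}$ are compact in $L^2$. They are disjoint, because no object is a translate of another. So each indicator $\mathbf 1_{\mathcal W_i}$ is continuous on $\mathcal W=\bigcup_j\mathcal W_j$.

By Stone–Weierstrass, the functions $\chi\mapsto e^{\langle g,\chi\rangle}$ span a dense subspace of $C(\mathcal W)$. By piecewise linear approximation, each of them is a uniform limit of linear combinations of ReLU units. Almost surely the sampled filter–bias pairs are dense, so the sampled units also span a dense subspace. Finitely many of them therefore approximate all $n$ indicators within $1/(2n)$. ∎

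**Corollary 4.3.** For a locked head, $\bar o$ is supported in $W$. Let $A$ be the autocorrelation of its object. It is $C^1$, and $A(p)<A(0)$ for $p\ne0$. Let $Z$ be the difference of two independent copies of $X$. Then
$$J^\circ:=\tfrac12\|\bar o\|^2=\tfrac12\mathbb E^\circ A(\lambda Z),\qquad\partial_wJ^\circ=-\tfrac12P_j\,\mathbb E^\circ[\lambda Z\cdot\nabla_yA(\lambda Z)].$$
The function $J^\circ$ is continuous in $(\lambda,Q)$, which range over a compact set once the boundary is included. It attains its maximum $J_{\max}=\frac12\|o\|^2$ exactly at $\lambda=0$. Choose $0<\eta\le\varepsilon/(2n)$ so that $J^\circ\ge J_{\max}-\eta$ implies $\lambda\le\varepsilon$.

By hypothesis $p\cdot\nabla_yA(p)\le0$. The inequality is strict somewhere in every neighbourhood of $0$, and $Z$ has positive density near $0$. So $\partial_wJ^\circ>0$ for $\lambda>0$. By compactness, $\partial_wJ^\circ\ge c$ wherever $J^\circ\le J_{\max}-\eta/4$, with $c$ independent of $h$.

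Since $o$ is Lipschitz, $\|\bar o-\beta\|\le Ch$ and $\|\partial_w\bar o\|\le C$, with $C$ independent of $h$. Hence $|J-J^\circ|+|\partial_wJ-\partial_wJ^\circ|\le Ch$. For small $h$ we conclude that $|\nabla J|\ge c$ wherever $J\le J_{\max}-\eta/2$.

The argument for (11) now applies on the band $J_*\le H\le J_{\max}-\eta$. Within time $O(1)$ of locking, and thereafter, we have $J^\circ\ge H\ge J_{\max}-\eta$. Thus $\lambda\le\varepsilon$, and (9) gives the position bound. Finally, lemma A.2 gives
$$L=\sum_{\text{locked heads}}(J_{\max}-H)+O(N^{-2})\le\varepsilon .\qquad∎$$

**Corollary 4.4.** Appendix A shows that up to time $T$, every path satisfying (6) has bounded sprites and $\kappa_0$-separated heads, for a fixed $\kappa_0>0$. At such a point, the gradient for one image exists almost surely, is unbiased, and has norm $O(N)$. By Hoeffding's inequality, the batch gradient is within $N^{-5}/2$ of the gradient of $L$, except with probability $Ce^{-cN}$.

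One step has length $O(N^{-8})$, so the gradient of $L$ changes by $O(N^{-6})$ along it. The linearly interpolated iterates therefore satisfy (6) until the first exceptional batch. A union bound over the $O(N^{13})$ steps completes the proof. ∎

## Appendix C. Proof of Theorem 4.5

Put $P^*=(\frac1n,\dots,\frac1n)$, $\alpha=1-1/n$ and $\Upsilon(P)=\sum_j|P-e_j|^{-2}$. For $y\in\mathbb R^n$ with mean entry $\bar y$, we have $|P^*+y-e_j|^2=\alpha-2(y_j-\bar y)+|y|^2$. Expanding,
$$\begin{aligned}\Upsilon(P^*+y)-\Upsilon(P^*)&=\frac{4\sum_j(y_j-\bar y)^2-n\alpha|y|^2}{\alpha^3}+O(|y|^3)\\&\le\frac{5-n}{\alpha^3}|y|^2+O(|y|^3).\end{aligned}$$
For $n\ge6$, the point $P^*$ is thus a strict local maximum. Take a small closed ball $\mathcal D$ around it, of radius less than $\varepsilon$. Consider initial weights with $P$ in the interior of $\mathcal D$ and $\Upsilon(P)>\max_{\partial\mathcal D}\Upsilon$. They form an open set, which is nonempty because $P$ maps onto the open simplex.

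Let $P\in\mathcal D$. Without the separation constraint, $z-u_j$ is Gaussian with bounded mean and covariance $N^2|P-e_j|^2I$. The vector $P-e_j$ is at a positive distance from every line $\mathbb R(e_p-e_{p'})$. So the event that separation fails and $|z-u_j|_\infty\le2R$ has probability $O(N^{-4})$. With $M$ the common mass, (5) becomes
$$b=\frac{\Upsilon(P)}{2\pi N^2}\,M\mathbf 1_W+O(N^{-4}).$$

While $P\in\mathcal D$, we have $\|d\|=O(N^{-2})$. Since $\mathbb E|\nabla z|=O(N)$, it follows that $|\dot\theta|=O(1/N)$. At time $2\log N$ the weights have therefore moved by $o(1)$, and $\|d-b\|=o(N^{-2})$.

The quantity
$$\tfrac12\|x\|^2-L=\tfrac12\|b\|^2-\tfrac12\|d-b\|^2$$
never decreases under gradient flow. A first visit to $\partial\mathcal D$ would thus require $\max_{\partial\mathcal D}\Upsilon^2\ge\Upsilon(P(\theta(0)))^2-o(1)$. This is false for large $N$. ∎
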